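# Noisy Phaseless Super-Resolution of Random Impulses with Three Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Three masks that compare neighboring Fourier coefficients are known to allow phaseless super-resolution off the grid when the magnitudes are noiseless and nonzero. Under noise, phase errors accumulate along the frequency axis. At a fixed signal-to-noise ratio, retrieving $n$ coefficients as an unstructured vector then requires nearly $n^2$ measurements. We show that the impulse structure can remove this loss.

We consider $k$ impulses with independent uniform locations and i.i.d. amplitudes whose moduli are bounded above and below. The bandwidth is between $k$ and $k\,\mathrm{polylog}\,k$. Each measurement has Gaussian noise comparable to a typical magnitude, and measurements may be repeated. For positive amplitudes, an FFT-based algorithm recovers the low-frequency coefficients from $k\,\mathrm{polylog}\,k$ measurements, with vanishing relative error, up to translation and global phase. This number is optimal up to polylogarithmic factors. For complex amplitudes, $k^{4/3}\,\mathrm{polylog}\,k$ measurements suffice. The algorithm is a form of crystallographic phase extension, for which we prove a guarantee that is uniform over a large class of phase errors.

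## 1. Introduction

Many imaging instruments record only the magnitudes of a limited band of Fourier coefficients. Recovering point sources from such data combines *super-resolution* with *phase retrieval*. When phases are available, separated impulses in the continuous domain can be recovered by convex programming [1, 2].

For *phaseless super-resolution* without masks, the authors in [3, 4] recovered $k$ generic impulses from $O(k^2)$ noiseless magnitudes. The authors in [5, 6] used masks for signals on a grid. Cho *et al.* [7] treated the continuous domain. They showed that the three masks

$$1,\qquad 1+e^{-2\pi i t},\qquad 1-ie^{-2\pi i t}\tag{1.1}$$

let a semidefinite program recover separated impulses, provided that there is no noise and no measured coefficient vanishes. They left the noisy case to future work. They also observed numerically, for random measurement vectors, that joint recovery outperforms phase retrieval followed by super-resolution.

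Later, the authors in [8] recovered arbitrary $k$-sparse measures from $O(k)$ noiseless magnitudes, using modulations indexed by an expander graph. On a grid, $O(\log n)$ random masks are now known to give exact and stable recovery of a fixed vector [9, 10]. Such masks vary on the scale of the details to be resolved, whereas the masks (1.1) oscillate at most once across the field of view.

The weakness of (1.1) is that it compares only neighboring frequencies, as in the Knox–Thompson method [11]. Under noise, the recovered phase drifts like a random walk. Related limitations of local measurements were proved in [12].

In this paper, we show that the impulses themselves can correct this drift. Our impulses have independent uniform locations and i.i.d. amplitudes with moduli bounded above and below. The noise is Gaussian, and recovery is approximate and up to translation and global phase. The table summarizes the results for bandwidth $n\approx k$, ignoring polylogarithmic factors.

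| | Measurements at a fixed noise level | Noise level if each magnitude is measured once |
|---|---|---|
| Unstructured phase retrieval | $k^2$ are necessary | must be at most $k^{-1/2}$ |
| Our method, complex amplitudes | $k^{4/3}$ suffice | $k^{-1/3}$ is tolerated |
| Our method, positive amplitudes | $k$ suffice, and are necessary | $k^{-1/4}$ is tolerated |

These results are asymptotic. The logarithmic exponents are large, and we have not optimized them.

The algorithmic idea is classical. Sayre's equation [13] and the tangent formula [14] predict unknown phases from known ones, and crystallographers use triplet and quartet invariants to extend phases to higher resolution [15]. Similar recursions appear in speckle imaging [16] and in frequency marching for cryo-EM [17]. Measuring a starting band more accurately resembles seeding in compressed sensing [18].

Our contributions are the measurement schedule and a proof that the recursion succeeds. The main difficulty is that every stage reuses the same impulses, so its input errors depend on the signal. We handle this with a concentration bound that holds for all phase errors of controlled quadratic variation.

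**Notations:** We write $|u|$ for the Euclidean norm of a vector, $u^H$ for its conjugate transpose, and $mu$ for an entrywise product. Intervals of frequencies consist of integers. We set $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$, and $\operatorname{Arg}$ is the principal argument. The quadratic variation of a sequence $m$ on an interval $I$ is

$$\mathcal V(m;I)=\max_{f_0<\dots<f_l\ \text{in}\ I}\ \sum_{j=1}^{l}|m_{f_j}-m_{f_{j-1}}|^2 .$$

## 2. Problem Formulation and Background

The signal and its normalized Fourier coefficients are

$$x(t)=\sum_{j=1}^k c_j\,\delta(t-t_j),\qquad X_f=\frac1{\sqrt k}\sum_{j=1}^k c_je^{-2\pi i f t_j}.\tag{2.1}$$

**Signal model.** The $t_j$ are independent and uniform on the circle $[0,1)$. The $c_j$ are i.i.d. and independent of the locations. Their law is unknown and satisfies $a\le|c_j|\le1$ for a fixed $a>0$. We distinguish two cases by a parameter $p$:

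- in the *positive case*, $c_j>0$ and $p=3$;
- in the *complex case*, there is no further assumption and $p=4$.

**Measurements.** The masks (1.1) give the magnitudes

$$|X_f|\quad(0\le f\le n),\qquad |X_f+X_{f+1}|,\quad |X_f-iX_{f+1}|\quad(0\le f<n).\tag{2.2}$$

One *measurement* returns one of these numbers plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. Since $a^2\le\mathbb E|X_f|^2\le1$ for $f\ge1$, fixed $\sigma$ means a fixed signal-to-noise ratio.

We measure the error up to translation and global phase:

$$d(\hat X,X)^2=\min_{\alpha,\beta\in\mathbb R}\ \frac1n\sum_{f=1}^n\big|\hat X_f-e^{i(\beta+\alpha f)}X_f\big|^2 .$$

Proposition 5.1 shows why translation has to be factored out.

Throughout, $n\ge k$, the target accuracy is $\varepsilon\in(0,1)$, and we assume

$$\lambda:=\frac nk\cdot\frac{\log k}{\varepsilon}\le k.\tag{2.3}$$

In the regime of interest, $\lambda$ is polylogarithmic in $k$. Positive constants $C,c$ depend only on $a$ and may change from line to line. We always assume $k\ge k_0(a)$. Since $\lambda\ge\log k$, this allows us to absorb a constant into a factor $\lambda$. Note also that $n\le\lambda k\le k^2$.

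**Phase propagation.** Let $A_f,P_f,Q_f$ be the averages of the measurements of the three quantities in (2.2). Define

$$U_f=(P_f^2-A_f^2-A_{f+1}^2)+i(Q_f^2-A_f^2-A_{f+1}^2),\qquad Y_f=A_f\prod_{g=0}^{f-1}\operatorname{sgn}U_g .\tag{2.4}$$

Without noise, $U_f=2\overline{X_f}X_{f+1}$, which is the identity behind the three-mask theorem of [7]. With noise,

$$Y_f=m_fX_f+\xi_f,\qquad |m_f|=1,\qquad 1\le f\le n,\tag{2.5}$$

where $m$ is the accumulated phase error and $\xi$ is the magnitude error. Our task is to undo $m$.

## 3. Phaseless Super-Resolution by Phase Extension

We begin with the motivation in the positive case. The product $X_gX_h\overline{X_{g+h}}$ has a positive mean of order $k^{-1/2}$. Thus $W$ known coefficients predict each coefficient just above frequency $W$ with a squared signal-to-noise ratio of order $W/k$. This is too weak to fix one phase, but it can fix the common phase of a block of about $k/W$ coefficients. Near frequency $W$, propagation therefore has to be accurate only over about $k/W$ steps. That costs about $k/W$ repetitions per frequency, or $k\log k$ in total.

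To treat both cases, set

$$K=k^{\frac{p-2}{p-1}},\qquad \rho(f)=\Big(\frac{k}{\max(f,K)}\Big)^{p-2},\qquad N(f)=\frac{\max(f,K)}{\rho(f)}=\Big(\frac{\max(f,K)}{K}\Big)^{p-1}.$$

On $[0,n]$ we have $\lambda^{-2}\le\rho\le K$, and $N$ is nondecreasing.

For a bandwidth $W$ and $u\in\mathbb C^{2W}$, define

$$(\mathcal Su)(t)=W^{-1/2}\sum_{f=1}^{2W}u_fe^{2\pi ift}.$$

Let $\langle\cdot\rangle$ denote the average over $4W$ equispaced points of the circle, and let $\|y\|_2^2=\langle|y|^2\rangle$. Then $\|\mathcal Su\|_2=|u|/\sqrt W$ and $\|\mathcal Su\|_\infty\le\sqrt2\,|u|$.

Fix a smooth function $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $M=\lambda^2$ and $\phi(z)=z\,\omega(|z|/M)$. For $\mu$ supported on $[1,W]$, define

$$
\begin{aligned}
p=3:&\qquad G(z)=\phi(z)^2, &\mu^\star_f&=W^{-1}\sum_{g+h=f}\mu_g\mu_h,\\
p=4:&\qquad G(z)=\phi(z)^2\overline{\phi(z)}, &\mu^\star_f&=W^{-2}\sum_{g+h-l=f}\mu_g\mu_h\overline{\mu_l}.
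\end{aligned}
$$

Finally, let $\mathcal M(V)$ be the set of $\mu\in\mathbb C^{2W}$ with $\max_f|\mu_f|\le1$ and $\mathcal V(\mu;[1,2W])\le V$. The next proposition is a uniform version of Sayre's relation.

**Proposition 3.1.** *Let $\kappa=\mathbb E|c_1|^p$. With probability at least $1-k^{-10}$, the following holds for all integers $1\le V\le W\le n$. For all $\mu,\psi\in\mathcal M(V)$, supported on $[1,W]$ and $(W,2W]$ respectively,*

$$\left|\Big\langle G\big(\mathcal S(\mu X)\big)\,\overline{\mathcal S(\psi X)}\Big\rangle-\kappa\Big(\frac Wk\Big)^{\frac{p-2}2}\frac1W\sum_f\mu^\star_f\,\overline{\psi_f}\right|\le\lambda^{15}\sqrt{\frac VW}.\tag{3.1}$$

In particular, $\mu$ and $\psi$ may depend on the signal and on the noise. The proof is in Section 6.1.

**The algorithm.** Let $\eta\le1/4$ be a small absolute constant, fixed in the proof of Theorem 4.1. Starting from $n$, apply $W\mapsto\lceil W/(1+\eta)\rceil$ until the value is at most $2\lambda^{42}K$. List the values obtained as $W_0<\dots<W_S=n$.

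Given $Y$, set $\gamma_f=1$ for $f\le W_0$. For each consecutive pair $(W,W')=(W_j,W_{j+1})$, in increasing order, do the following.

1. Compute $\hat y=\mathcal S(\gamma Y\mathbf 1_{[1,W]})$ and $H_f=\langle G(\hat y)e^{-2\pi ift}\rangle$ for $f\in J=(W,W']$.
2. Split $J$ into consecutive blocks of length $w=\lceil\lambda^{40}\rho(W)\rceil$, the last one possibly shorter.
3. On each block $B$, set $\gamma_f=\gamma_B:=\operatorname{sgn}\sum_{g\in B}H_g\overline{Y_g}$.

The output is $\hat X=\gamma Y$. Each stage uses two FFTs, so the total cost is $O(n\log n)$ operations.

If $S\ge1$, the construction gives

$$W_0\ge\lambda^{42}K,\qquad (1+\eta/2)W\le W'\le(1+\eta)W,\qquad S\le C\lambda,\qquad w\le2\lambda^{40}\rho(W)\le 2\lambda^{-2}W_0.\tag{3.2}$$

## 4. Performance Analysis

We first show that the algorithm corrects every phase error whose variation grows slowly enough. We then verify this condition for the three masks, and finally locate the impulses.

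**Theorem 4.1.** *Under the signal model of Section 2, the following holds with probability at least $1-k^{-9}$. Let $Y$ be any vector of the form (2.5) such that*

$$\mathcal V(m;[1,W])+\sum_{f\le W}|\xi_f|^2\le\lambda^{-130}N(W)\qquad\text{for all }1\le W\le n.\tag{4.1}$$

*In the positive case, assume also that $|m_1-1|^2\le\lambda^{-130}$. Then the output satisfies $d(\hat X,X)\le\varepsilon$.*

Since $N(n)\ge k$, condition (4.1) admits aberrations with $k/\lambda^{O(1)}$ arbitrary phase jumps, provided that few of them occur at low frequencies. For comparison, the convex guarantees for blind super-resolution in [19, 20], which use a different model, need bandwidth of order at least $kL$ for a blur with $L$ unknown parameters.

*Proof.* We work on the event of Proposition 3.1, and assume $\max_{1\le f\le n}|X_f|\le C\sqrt{\log k}$, as Lemma 6.2(b) allows.

We prove by induction that, at each $W=W_j$, there are real numbers $\alpha,\beta,e_1,\dots,e_W$ with

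$$\gamma_fm_f=\chi_fe^{ie_f}\quad(f\le W),\qquad \chi_f=e^{i(\beta+\alpha f)},\qquad \sum_{f\le W}e_f^2\le\lambda^{-2}W,\tag{4.2}$$

normalized by

$$\beta=0,\ \ \sum_f e_f=0\quad(p=3),\qquad\qquad \sum_f e_f=\sum_f fe_f=0\quad(p=4).\tag{4.3}$$

We enforce (4.3) by moving a function from $e$ into the phase of $\chi$. For $p=3$ this function is $\alpha'f$ with $\alpha'=\sum e_f/\sum f$. For $p=4$ it is the least-squares affine fit of $e$. In both cases $\alpha$ changes by at most $CW^{-3/2}|e|$. This will be at most $C/(\lambda W)$ at every stage. Since the $W_j$ grow geometrically, we have throughout

$$|\alpha|\le1/W_0.\tag{4.4}$$

*Initial band.* We have $N(W_0)\le8\lambda^{126}$, so (4.1) gives $|m_f-m_1|\le3\lambda^{-2}$ for $f\le W_0$. Start with $\alpha=0$, and with $\beta=0$ if $p=3$ or $e^{i\beta}=m_1$ if $p=4$. Then $|e_f|\le C\lambda^{-2}$, both before and after normalization. This proves (4.2) at $W_0$.

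Now assume (4.2) and (4.3) at $W$, and put $\mu=\gamma m\mathbf 1_{[1,W]}$.

*Step 1: the block statistics.* Choose any unimodular number $\zeta_B$ for each block. Let $\zeta$ be the resulting step function on $J$, extended by zero, and put $\psi=\zeta m$.

This stage and each earlier one have at most $2\lambda^{-40}N(W)$ blocks. A unimodular step function has quadratic variation at most four times its number of jumps. Also, $\mathcal V(\gamma m)\le2\mathcal V(\gamma)+2\mathcal V(m)$, and extension by zero adds at most $2$. By (3.2) and (4.1), it follows that

$$\mu,\psi\in\mathcal M(V),\qquad V=\lceil\lambda^{-38}N(W)\rceil\le W .$$

The right side of (3.1) is then at most $2\lambda^{-4}\rho(W)^{-1/2}$.

The function $G$ is bounded by $CM^3$ and is $CM^2$-Lipschitz. Moreover, $\|\mathcal S(\psi X)\|_2\le C\sqrt{\log k}$ and $\sum_{f\le W'}|\xi_f|^2\le V$. Hence replacing $\mathcal S(\mu X)$ by $\hat y$ and $\mathcal S(\psi X)$ by $\mathcal S(\zeta Y)$ changes the average in (3.1) by at most $C\lambda^6\sqrt{V/W}$. The new average is

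$$W^{-1/2}\sum_B\overline{\zeta_B}\sum_{f\in B}H_f\overline{Y_f}.$$

Define

$$T_B=\frac{\sqrt{\rho(W)W}}{\kappa}\sum_{f\in B}H_f\overline{Y_f},\qquad T_B^0=\sum_{f\in B}\overline{m_f}\,\mu_f^\star,\qquad D_B=|T_B-T^0_B| .$$

Taking $\zeta_B=\operatorname{sgn}(T_B-T_B^0)$, we obtain

$$\sum_BD_B\le3\kappa^{-1}\lambda^{-4}W\le\lambda^{-3}W.\tag{4.5}$$

*Step 2: the old errors nearly cancel.* Let $f=W+s\in J$, so that $1\le s\le\eta W$. Put $n_f=(\mathbf 1_{[1,W]})^\star_f$, which lies in $[1/4,1]$. We claim that

$$|\mu_f^\star-n_f\chi_f|\le rn_f,\qquad r=16\sqrt\eta/\lambda.\tag{4.6}$$

Every term of $\mu^\star_f$ contains the factor $\chi_f$. For $p=3$ this uses $\beta=0$. We expand the remaining factor with $|e^{iu}-1-iu|\le u^2/2$. By (4.2), the second-order terms contribute at most $5\lambda^{-2}$.

For $p=3$, the first-order term is $i$ times

$$\frac2W\sum_{g=s}^We_g=-\frac2W\sum_{g<s}e_g .$$

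By the Cauchy–Schwarz inequality, its modulus is at most $2\sqrt\eta/\lambda$.

For $p=4$, counting the solutions of $g+h-l=f$ shows that the first-order term is $i$ times

$$W^{-2}\sum_{g\le W}e_g\big[\,2(g-s)_+-(W+1-g-s)_+\big].$$

The bracket differs from the affine function $3g-W-1$ by at most $3s$. By (4.3), the modulus is at most $3\eta/\lambda$. This proves (4.6).

*Step 3: the new errors.* Put $z_f=\overline{m_f}\chi_f$. Let $z_B$ be its value at the first point of $B$, and let $o_B=\max_{f\in B}|z_f-z_B|$. By (3.2), (4.1) and (4.4),

$$\sum_B|B|\,o_B^2\le2w\,\mathcal V(m;[1,W'])+2|J|(\alpha w)^2\le C\lambda^{-4}W.\tag{4.7}$$

Let $n_B=\sum_{f\in B}n_f\ge|B|/4$. From (4.6),

$$|T_B/n_B-z_B|\le r+o_B+4D_B/|B|.$$

We have $\gamma_B=\operatorname{sgn}T_B$, and $|\operatorname{sgn}u-z|\le2|u-z|$ whenever $|z|=1$. Therefore $e_f:=\operatorname{Arg}(\gamma_B\overline{z_f})$ satisfies $\gamma_fm_f=\chi_fe^{ie_f}$ and

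$$|e_f|\le\frac\pi2\min\Big(2,\ 2r+3o_B+\frac{8D_B}{|B|}\Big),\qquad f\in B .$$

We square and sum, using $\min(2,u)^2\le2u$ for the last term. With (4.5) and (4.7), this gives

$$\sum_{f\in J}e_f^2\le30\eta Wr^2+C\lambda^{-3}W\le C_1\eta^2\lambda^{-2}W,\tag{4.8}$$

where $C_1$ is absolute and independent of $\eta$.

*Step 4: normalization.* The extended vector $e$ has norm at most $\lambda^{-1}\sqrt{W(1+C_1\eta^2)}$. For $p=4$, normalization is an orthogonal projection and does not increase this norm.

For $p=3$, the old entries sum to zero, so (4.8) gives

$$\Big|\sum_{f\le W'}e_f\Big|\le\sqrt{C_1}\,\eta^{3/2}\lambda^{-1}W.$$

Normalization therefore increases the norm by at most $C_2\eta^{3/2}\lambda^{-1}\sqrt W$, with $C_2$ independent of $\eta$. We fix $\eta$ so small that

$$\sqrt{1+C_1\eta^2}+C_2\eta^{3/2}\le\sqrt{1+\eta/2}.$$

By (3.2), the relations (4.2) and (4.3) now hold at $W'$. The slope $\alpha$ has changed by at most $C/(\lambda W)$, as required for (4.4). This completes the induction.

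At $W=n$, we conclude that

$$d(\hat X,X)\le C\sqrt{\log k}\,\lambda^{-1}+\big(\lambda^{-130}N(n)/n\big)^{1/2}\le\varepsilon .\qquad\blacksquare$$

The next theorem is our main result.

**Theorem 4.2.** *Under the signal and noise model of Section 2, measure each magnitude in (2.2) with index $f$ exactly*

$$R_f=\lceil\sigma^2\lambda^{140}\rho(f)\rceil$$

*times. With probability at least $1-\varepsilon$, phase propagation followed by phase extension gives $d(\hat X,X)\le\varepsilon$. The total number of measurements is at most*

$$3(n+1)+C\sigma^2\lambda^{140}\cdot\begin{cases}k\log k&\text{in the positive case},\\ k^{4/3}&\text{in the complex case}.\end{cases}$$

*One measurement of each magnitude suffices if $\sigma\le\lambda^{-70}k^{-1/4}$ in the positive case, or if $\sigma\le\lambda^{-70}k^{-1/3}$ in the complex case.*

*Proof.* The counts follow by summing $\rho(f)$ and from $\rho\le K$. It remains to verify the hypotheses of Theorem 4.1.

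By Lemma 6.2(a), $X_f\ne0$ almost surely for $f\ge1$. Thus (2.5) holds with

$$m_f=\overline{\operatorname{sgn}X_f}\,\prod_{g<f}\operatorname{sgn}U_g,\qquad |\xi_f|=\big|A_f-|X_f|\big| .$$

We have $m_{f+1}=m_fe^{i\vartheta_f}$, where $\vartheta_f=\operatorname{Arg}\big(U_f/(\overline{X_f}X_{f+1})\big)$ and $1\le f<n$. In the positive case $X_0\ge a\sqrt k$, and we also include $f=0$, with $m_0=1$.

Put

$$s_f^2=\frac{\lambda^{-140}}{\rho(f)},\qquad h_f=\min(|X_f|,|X_{f+1}|),\qquad v_f=\min\Big(1,\frac{s_f^2}{h_f^2}\Big).$$

The four averaged noise variables in $U_f$ have standard deviation at most $2s_f$. Except with probability $k^{-10}$, their moduli are at most $Cs_f\sqrt\lambda$ for every $f$.

Write

$$\frac{U_f}{2\overline{X_f}X_{f+1}}=1+u_f+u_f' .$$

Here $u_f$ is linear in the noise, with coefficients bounded by $C/h_f$. The term $u'_f$ is quadratic, with coefficients bounded by $C/h_f^2$. Set $g_f=\operatorname{Im}u_f$ if $s_f\le h_f$, and $g_f=0$ otherwise. The inequality $|\operatorname{Arg}(1+u)-\operatorname{Im}u|\le C|u|^2$ gives

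$$|\vartheta_f-g_f|\le C\lambda^2v_f .$$

When $s_f>h_f$, this bound holds simply because $v_f=1$.

For an interval $I$, let $v(I)=\sum_{f\in I}v_f$. Each noise variable occurs in at most two of the $g_f$. Given $X$, the sum $\sum_{f\in I}g_f$ is therefore a centered Gaussian variable with variance at most $Cv(I)$. A union bound shows that, except with probability $k^{-10}$,

$$\Big|\sum_{f\in I}\vartheta_f\Big|\le C\sqrt{\lambda v(I)}+C\lambda^2v(I)\qquad\text{for all }I.$$

Since $m$ is unimodular, it follows that $|m_{f'}-m_f|^2\le C\lambda^2v([f,f'))$ for all $f<f'$. Consequently,

$$\mathcal V(m;[1,W])\le C\lambda^2\sum_{f<W}v_f,\tag{4.9}$$

and $|m_1-1|^2\le C\lambda^2v_0$ in the positive case.

The density bound in Lemma 6.2(a) gives $\mathbb Ev_f\le Cs_f^2\log(1/s_f)\le C\lambda s_f^2$. Hence

$$\mathbb E\sum_f\frac{v_f}{N(f)}\le C\lambda^{-139}\sum_{f<n}\frac1{\max(f,K)}\le C\lambda^{-138}.$$

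By Markov's inequality, $\sum_fv_f/N(f)\le\lambda^{-136}$ except with probability $C\lambda^{-2}$. Since $N$ is nondecreasing, the right side of (4.9) is then at most $C\lambda^{-134}N(W)$ for every $W$. Likewise, $|m_1-1|^2\le C\lambda^{-134}$ in the positive case. Finally,

$$\sum_{f\le W}|\xi_f|^2\le C\lambda Ws_W^2\le C\lambda^{-139}N(W).$$

Thus Theorem 4.1 applies. The total failure probability is at most $C\lambda^{-2}+2k^{-9}\le\varepsilon$. $\blacksquare$

The vector $\hat X$ can be passed to a super-resolution method that uses phases. A tapered image already has peaks much closer to most impulses than the Rayleigh length $1/n$.

**Corollary 4.3.** *In Theorem 4.2, take $n=\lceil k\log k\rceil$ and $\varepsilon=1/\log k$. With $h=\lfloor n/2\rfloor$, define*

$$\hat I(t)=\sqrt k\sum_{f=1}^n\frac{(h-|f-h|)_+}{h^2}\,\hat X_f\,e^{2\pi ift}.$$

*With probability $1-o(1)$ as $k\to\infty$, there is a shift $\tau$ with the following property. For all but $o(k)$ indices $j$, the function $|\hat I|$ has a local maximum within $o(1/n)$ of $t_j+\tau$, of height $|c_j|+o(1)$.*

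*Proof.* Remove the shift and phase that attain $d(\hat X,X)$. The same formula applied to $X$ gives $I(t)=\sum_jc_j\Phi(t-t_j)$, where

$$|\Phi(t)|=\Big(\frac{\sin\pi ht}{h\sin\pi t}\Big)^2 .$$

By Parseval's identity, $\int|\hat I-I|^2\le C\varepsilon^2k/n$. Split the circle into $n$ equal arcs. By Lemma 6.2(c), $|\hat I-I|$ exceeds $\sqrt\varepsilon$ on at most $C\varepsilon k$ of them. Call these arcs bad.

For each $j$,

$$\mathbb E\sup_{|t-t_j|\le1/n}\ \sum_{l\ne j}|\Phi(t-t_l)|\le Ck/n\le C\varepsilon .$$

With probability $1-o(1)$, this supremum is at most $\sqrt\varepsilon$ for all but $o(k)$ indices. The corresponding impulses are $1/n$-separated, so only $O(\varepsilon k)$ of them lie within $1/n$ of a bad arc.

For each remaining $j$, the function $|\hat I(t)|$ is within $2\sqrt\varepsilon$ of $|c_j\Phi(t-t_j)|$ on $|t-t_j|\le1/n$. Since $|\Phi(t)|\le1-cn^2t^2$ for $|t|\le1/n$, its maximum on this interval is attained within $C\varepsilon^{1/4}/n$ of $t_j$. $\blacksquare$

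## 5. Comparison with Lower Bounds

We first compare Theorem 4.2 with the combined method of [7], which retrieves $X$ without using the impulse structure and then super-resolves it. For the masks (1.1), such a first step is expensive whatever algorithm performs it.

**Proposition 5.1.** *With probability at least $0.9$ over the signal, there is a vector $X'$ with $|X_f'|=|X_f|$ for all $f$ and $d(X',X)\ge c$ that has the following property. For every possibly adaptive choice of $q\le c\sigma^2n^2/\log k$ measurements, the laws of the data under $X$ and $X'$ are within total variation distance $1/4$. The same bound holds for the data of $x(t)$ and $x(t-1/n)$.*

With this budget, no procedure estimates both $X$ and $X'$ to a small constant error with probability $2/3$. Nor can it determine the absolute position to a fraction of the Rayleigh length.

*Proof.* Let $h=\lfloor n/3\rfloor$, $\theta_f=\frac\pi2(f/h)^2$ and $X_f'=e^{i\theta_f}X_f$. For any $\alpha,\beta$, the numbers $u_f=e^{i(\theta_f-\beta-\alpha f)}$ satisfy

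$$u_f\,u_{f+2h}\,\overline{u_{f+h}}^{\,2}=-1 .$$

Each of the disjoint triples $\{f,f+h,f+2h\}$, $1\le f\le h$, therefore contains an index $g$ with $|u_g-1|\ge1/2$. Lemma 6.2(a) then gives $d(X',X)\ge c$.

On the other hand, $|\theta_{f+1}-\theta_f|\le C/n$. By Lemma 6.2(b), every magnitude in (2.2) changes by at most $C\sqrt{\log k}/n$. The chain rule bounds the Kullback–Leibler divergence between the data laws by $Cq\log k/(\sigma^2n^2)$, and Pinsker's inequality gives the claim. For the translation, take $\theta_f=-2\pi f/n$. $\blacksquare$

In the positive case, the count in Theorem 4.2 is optimal up to a power of $\lambda$ at a fixed noise level.

**Proposition 5.2.** *Let $\sigma\ge1$ and $\lambda^5\le k$. Under the model of Section 2, any possibly adaptive procedure that uses $q$ measurements and achieves $d(\hat X,X)\le c$ with probability at least $1/2$ has $q\ge k/\lambda^5$.*

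The proof is in Section 6.2. We do not know whether an efficient algorithm can improve the exponent $4/3$ in the complex case.

## 6. Appendix

### 6.1 Proof of Proposition 3.1

We use the following inequality of Boucheron, Bousquet, Lugosi and Massart [21, Theorem 2]. Let $F$ be a real function of independent random variables. Let $F_j'$ be its value when the $j$-th variable is replaced by an independent copy. Put $V^+=\mathbb E'\sum_j(F-F_j')_+^2$, where $\mathbb E'$ averages over the copies. Then, for $\nu\ge2$,

$$\|(F-\mathbb EF)_+\|_{L^\nu}\le\sqrt{3\nu}\,\big\|\sqrt{V^+}\big\|_{L^\nu}.\tag{6.1}$$

**An auxiliary model.** Replace the $k$ locations by a Poisson process of intensity $k$ with the same amplitude law, keeping the factor $k^{-1/2}$ in (2.1). Split the circle into $k$ equal cells, and let $\ell=\lceil\log k\rceil$. The probability that some cell contains more than $\ell$ points is at most $k/\ell!\le k^{-99}$.

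Let $\mathbb P_*$ be the Poisson law conditioned on having no such cell. Under $\mathbb P_*$, the cells are still independent. Our original model is the Poisson law conditioned on having exactly $k$ points, an event of probability at least $c/\sqrt k$.

Fix $W\le n$, and regard $X$ as the vector $(X_1,\dots,X_{2W})$. Let $\Delta_j$ be the change in $X$ when the content of cell $j$ is replaced by any configuration of at most $\ell$ points. For $b\in\mathbb C^{2W}$, the number $b^H\Delta_j$ is a sum of at most $2\ell$ values of $k^{-1/2}\sum_f\overline{b_f}e^{-2\pi ift}$ on that cell, with coefficients of modulus at most one. Lemma 6.2(c) gives

$$\sum_j|b^H\Delta_j|^2\le\frac{4\ell^2}k(k+8\pi W)|b|^2\le\Lambda|b|^2,\qquad\Lambda:=C\lambda^3.\tag{6.2}$$

Taking $b=\Delta_j$, and separately summing (6.2) over an orthonormal basis, we get

$$|\Delta_j|^2\le\Lambda,\qquad\sum_j|\Delta_j|^2\le2W\Lambda.\tag{6.3}$$

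Put $R=|X|/\sqrt W$. By convexity, $|X|-|X+\Delta_j|\le|b^H\Delta_j|$ for a unit vector $b$ in the direction of $X$. Also, $\mathbb E_*|X|^2\le4W$. Hence (6.1) and (6.2) give

$$\|R\|_{L^\nu}\le2+\sqrt{3\nu\Lambda/W}.\tag{6.4}$$

**Lemma 6.1.** *Let $\Gamma:\mathbb C^2\to\mathbb R$ be smooth, with real partial derivatives of orders one, two and three bounded by $1$. Put $F(\mu,\psi)=\langle\Gamma(\mathcal S(\mu X),\mathcal S(\psi X))\rangle$. For $1\le V\le W$, with $\mathbb P_*$-probability at least $1-k^{-20}$,*

$$\sup_{\mu,\psi\in\mathcal M(V)}|F(\mu,\psi)-\mathbb E_*F(\mu,\psi)|\le C\lambda^8\sqrt{V/W}.$$

*Proof.* We first bound the increments of $F$, and then apply a chaining argument.

*Increments.* Take two fixed pairs $(\mu,\psi)$ and $(\mu',\psi')$ whose entries have modulus at most $1$ and differ by at most $u$. Define $\mathcal Lv=(\mathcal S(\mu v),\mathcal S(\psi v))$, and define $\mathcal L'$ similarly. Put

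$$y=\mathcal LX,\qquad y'=\mathcal L'X,\qquad z_j=\mathcal L\Delta_j,\qquad z_j'=\mathcal L'\Delta_j .$$

Then $\|y-y'\|_2\le CuR$. Let $D(X)=\langle\Gamma(y)-\Gamma(y')\rangle$. We expand $D(X+\Delta_j)-D(X)$ by Taylor's formula. The linear term is

$$\langle\nabla\Gamma(y)\cdot(z_j-z'_j)\rangle+\langle(\nabla\Gamma(y)-\nabla\Gamma(y'))\cdot z_j'\rangle .$$

This is a real-linear functional of $\Delta_j$, the same for all $j$, of norm at most $Cu(1+R)/\sqrt W$. By (6.2), its squares sum to at most $C\Lambda u^2(1+R)^2/W$.

The Hessian of $\Gamma$ is bounded and Lipschitz, so the remainder is at most

$$C\big\langle|z_j-z_j'|\,(|z_j|+|z_j'|+|z_j'|^2)\big\rangle+C\big\langle|y-y'|\,|z'_j|^2\big\rangle.\tag{6.5}$$

Since $\|z_j'\|_\infty\le C\sqrt\Lambda$, the first term is at most $Cu\sqrt\Lambda\,|\Delta_j|^2/W$. By (6.3), its squares sum to at most $Cu^2\Lambda^3/W$.

For the second term, (6.2) gives $\sum_j|z_j'(t)|^2\le4\Lambda$ at every $t$. By the Cauchy–Schwarz inequality,

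$$\sum_j\big\langle|y-y'||z_j'|^2\big\rangle^2\le\max_j\|z'_j\|_2^2\ \Big\langle|y-y'|^2\sum_j|z_j'|^2\Big\rangle\le\frac{C\Lambda^2u^2R^2}W .$$

Altogether,

$$\sum_j\big(D(X+\Delta_j)-D(X)\big)^2\le C\Lambda^3u^2(1+R)^2/W.$$

Applying (6.1) to $D$ and $-D$, and using (6.4), we obtain

$$\|D-\mathbb E_*D\|_{L^\nu}\le C\lambda^{13/2}\,u\sqrt{\nu/W}\qquad(2\le\nu\le C\lambda W).\tag{6.6}$$

*Nets.* Let $0<u\le1$ and $\mu\in\mathcal M(V)$. Scan $\mu$ from left to right, starting a new interval whenever it differs by more than $u/2$ from its value at the start of the current interval. This produces at most $1+4V/u^2$ intervals. On each, replace $\mu$ by a point of a fixed $u/2$-net of the unit disc. Thus $\mathcal M(V)$ is covered, within $u$ in the supremum norm, by at most

$$(CW/u^2)^{1+4V/u^2}$$

sequences with entries in the unit disc.

*Chaining.* Let $u_s=2^{-s}$, and stop at the first $s=s_*$ with $u_s\le\sqrt{V/W}$. Then $s_*\le C\lambda$. Approximate $(\mu,\psi)$ by the zero pair at level $0$, and by a pair from the $u_s$-net at level $s$. At the zero pair, $F$ is deterministic. Successive approximations differ by at most $3u_s$.

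Take $\nu_s=CVu_s^{-2}\log k$ with $C$ large. Then $\nu_s\ge100\log k$, and (6.6) applies because $Vu_s^{-2}\le4W$. At level $s$, there are at most $e^{\nu_s/2}$ possible increments. By Markov's inequality, each centered increment exceeds $e$ times its $L^{\nu_s}$ norm with probability at most $e^{-\nu_s}$. Except with probability $k^{-50}$, all centered increments at level $s$ are therefore at most $C\lambda^7\sqrt{V/W}$.

The final approximation changes $F$ by at most $Cu_{s_*}R$, and $\mathbb E_*F$ by at most $Cu_{s_*}$. By (6.4), $R\le C\lambda^2$ except with probability $k^{-30}$. Summing over the levels proves the lemma. $\blacksquare$

*Proof of Proposition 3.1.* Fix $V$ and $W$. Write $y_1=\mathcal S(\mu X)$ and $y_2=\mathcal S(\psi X)$, and let

$$\Theta(z)=|z-\phi(z)|=|z|\big(1-\omega(|z|/M)\big).$$

The function $\Theta$ is smooth, and its derivatives of orders one to three are bounded by $C$. Those of $G(z_1)\overline{\phi(z_2)}$ are bounded by $CM^3$. Moreover,

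$$\big|\langle G(y_1)\overline{y_2}\rangle-\langle G(y_1)\overline{\phi(y_2)}\rangle\big|\le CM^3\langle\Theta(y_2)\rangle .$$

Apply Lemma 6.1, after rescaling, to $\Theta(z_2)$ and to the real and imaginary parts of $G(z_1)\overline{\phi(z_2)}$. With $\mathbb P_*$-probability at least $1-3k^{-20}$, uniformly in $\mu$ and $\psi$,

$$\big|\langle G(y_1)\overline{y_2}\rangle-\mathbb E_*\langle G(y_1)\overline{\phi(y_2)}\rangle\big|\le C\lambda^{14}\sqrt{V/W}+CM^3\,\mathbb E_*\langle\Theta(y_2)\rangle.\tag{6.7}$$

We now compute the expectations for fixed $\mu$ and $\psi$. Under the Poisson law, $y_1(t)$ and $y_2(t)$ are centered Poisson integrals with variance at most $2$ and jumps at most $2\sqrt{W/k}\le2\sqrt\lambda$. Bernstein's inequality gives, for $j=1,2$,

$$\mathbb P(|y_j(t)|>M)\le4e^{-c\lambda^{3/2}}\le k^{-100},\qquad\mathbb E|y_j(t)|^8\le C\lambda^4 .$$

By the Cauchy–Schwarz inequality, the last term of (6.7) is at most $k^{-10}$. For the same reason, removing the cutoff $\phi$ and replacing $\mathbb P_*$ by the Poisson law changes the expectation on the left by at most $k^{-10}$.

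A joint cumulant of Poisson integrals is the integral of the product of their integrands against the intensity. Hence, for $1\le g,h,l\le W<f$,

$$
\begin{aligned}
\mathbb E\big[X_gX_h\overline{X_f}\big]&=\kappa k^{-1/2}\,\mathbf 1\{g+h=f\}&&(p=3),\\
\mathbb E\big[X_gX_h\overline{X_l}\,\overline{X_f}\big]&=\kappa k^{-1}\,\mathbf 1\{g+h-l=f\}&&(p=4).
\end{aligned}
$$

Lower-order cumulants do not contribute. Indeed, all the means vanish, and so does the mean of the product of $\overline{X_f}$ with any one of the other factors. Summing these identities against $\mu$ and $\psi$ gives, at every $t$, the main term in (3.1).

Since $\sqrt{V/W}\ge1/k$, this proves (3.1) with Poisson probability at least $1-4k^{-20}$. Conditioning on exactly $k$ points and taking a union bound over at most $k^4$ pairs $(V,W)$ completes the proof. $\blacksquare$

### 6.2 Proof of Proposition 5.2

Here $X=(X_1,\dots,X_n)$. Let $\mathcal E$ be the event that $|X|\ge c_1\sqrt n$ and no cell contains more than $\ell$ points. By Lemma 6.2(a), $\mathbb P(\mathcal E)\ge0.9$ for a small constant $c_1>0$. We prove the proposition with $c=c_1/10$.

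Fix $y\in\mathbb C^n$. Suppose that $\mathcal E$ holds and $d(y,X)\le c$. Rounding $\alpha$ to a multiple of $1/(10n)$ shows that $|b^HX|\ge c_1\sqrt n/2$ for one of $Cn$ unit vectors $b$ determined by $y$.

Under $\mathbb P_*$, the variable $b^HX$ is centered. By (6.1) and (6.2), its $L^\nu$ norm is at most $C\sqrt{\nu\Lambda}$ for every $\nu\ge2$. Returning to the original model, and using $\lambda^5\le k$, we get

$$\sup_y\ \mathbb P\big(\mathcal E,\ d(y,X)\le c\big)\le Cn\sqrt k\,e^{-c_2n/\Lambda}\le e^{-c_3k/\lambda^3}.$$

The procedure succeeds on $\mathcal E$ with probability at least $0.4$. By Fano's inequality, the mutual information between the signal and the data is at least $0.4\,c_3k/\lambda^3-\log2$. Each noiseless magnitude lies in $[0,2\sqrt k]$, so each measurement contributes at most $\frac12\log(1+4k)\le\lambda$. Hence $q\ge k/\lambda^5$. $\blacksquare$

### 6.3 Lemma for the Fourier coefficients

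**Lemma 6.2.**

*(a) For $f\ge1$, $X_f$ has a density on $\mathbb C$ bounded by $C$. Consequently, with probability at least $0.99$, at most $n/10$ of $X_1,\dots,X_n$ have modulus less than $c$.*

*(b) With probability at least $1-k^{-10}$, $\max_{1\le f\le n}|X_f|\le C\sqrt{\log k}$.*

*(c) If the circle is split into $L$ equal arcs $I$, and $P$ is a trigonometric polynomial of degree at most $s$, then*

$$\sum_I\sup_I|P|^2\le(L+4\pi s)\int_0^1|P|^2 .$$

*Proof.* (a) Given the amplitudes, $X_f$ is a sum of independent planar vectors with uniform directions. Its characteristic function at $u\in\mathbb R^2$ is $\prod_jJ_0(|c_j||u|/\sqrt k)$.

The Bessel function satisfies $|J_0(v)|\le(1+cv^2)^{-1/4}$. This follows from its expansion at zero, the bound $|J_0(v)|<1$ for $v\ne0$, and its $O(v^{-1/2})$ decay. The characteristic function is thus bounded by $(1+ca^2|u|^2/k)^{-k/4}$, whose integral is at most $C$ for $k\ge8$. Fourier inversion gives the density bound, and Markov's inequality gives the second claim.

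(b) Apply Hoeffding's inequality to the real and imaginary parts, and use $n\le k^2$.

(c) This is Gallagher's argument for the large sieve. On each arc,

$$\sup_I|P|^2\le L\int_I|P|^2+2\int_I|P||P'|.$$

Sum over the arcs and use $\int|P'|^2\le(2\pi s)^2\int|P|^2$. $\blacksquare$
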